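# Score-Based Policy Evaluation from One Gaussian Inequality: A Short Proof of the SVDRL Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based distributional critic is certified by a bound on the law of its reverse-diffusion sampler. Haußmann and Kandemir (2026) obtain such a bound, and with it a supremal Wasserstein guarantee for policy evaluation, from time reversal, Girsanov's theorem and a reverse martingale. The information-theoretic alternative avoids stochastic calculus, but it still integrates an identity over the noise levels between grid points. We give a proof that never leaves the grid. The log-ratio of the true backward kernel to the sampler's Gaussian kernel has a difference of two scores as its gradient. The Gaussian log-Sobolev inequality therefore bounds the error of a step in three lines, and it also bounds the initialization error. We prove that inequality too, from $\log(1+a)\le a$ and one integration by parts. Both guarantees follow in full, with the score and discretization terms halved and no boundedness condition on the score model.

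## 1 Introduction

A distributional critic estimates the law of the discounted return. Stein variational distributional RL (SVDRL; Haußmann and Kandemir, 2026) represents this law by its smoothed scores and draws from it by reverse diffusion. Its main guarantee has two parts. The training risk controls the law of the sampler (their Theorem 3), and the Bellman recursion turns this into a policy-evaluation bound (their Theorem 4). The difficulty lies in the first part.

The sampler bound mentions finitely many noise levels, yet the usual proofs pass through a continuum of them. They write the error of a step as an integral over intermediate levels, by Girsanov's theorem (Chen et al., 2023; Benton et al., 2024) or by the I-MMSE identity (Reeves and Pfister, 2025). They then use a monotonicity property to replace the integrand by its value at an endpoint.

We instead obtain the endpoint expression directly. Each step of the sampler is Gaussian, so its kernel satisfies a log-Sobolev inequality whose constant is the step size. The right side of that inequality is exactly the score error plus the increment of the Fisher information. Since the inequality is applied to the kernel, the target needs no functional inequality and may be multimodal or atomic.

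This gives the sampler bound (Theorem 1) and the policy-evaluation bound (Theorem 2). The argument has no continuous-time process, no differential entropy and no derivative in the noise level. It quotes only the chain rule for relative entropy, Pinsker's inequality and the dual form of $w_1$.

## 2 Background and Notation

**Multivariate Returns.** Fix a Markov decision process with states $\mathcal X$, actions $\mathcal A$, rewards in $\mathbb R^d$ and discount $\gamma\in[0,1)$, and fix a policy $\pi$. A return distribution function $\nu$ assigns a law on $\mathbb R^d$ measurably to each pair $(x,a)$. Let $(R,X',A')$ be the reward and the next pair drawn at $(x,a)$. The Bellman operator $\mathcal T^\pi$ is given by

$$
\int g\,d(\mathcal T^\pi\nu)(x,a)=\mathbb E\int g(R+\gamma z)\,\nu(X',A')(dz).\tag{1}
$$

The law $\eta^\pi$ of the discounted return satisfies $\mathcal T^\pi\eta^\pi=\eta^\pi$. We write $w_1$ for the Euclidean Wasserstein-1 distance and $\bar w_1$ for its supremum over $(x,a)$.

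**Assumption 1 (Bounded rewards).** Almost surely $|R_i|\le r_{\max,i}$ for all $i\le d$.

Let $B$ be the centered box with half-widths $r_{\max,i}/(1-\gamma)$, and let $D$ be its diameter. Under Assumption 1, $\mathcal T^\pi$ preserves support in $B$, and $\eta^\pi$ is supported in $B$.

**Smoothed Laws and Scores.** Let $\varphi_h$ be the density of $\mathcal N(0,h\mathbf I)$. Fix a target law $\mu$ and a grid $\sigma_0>\dots>\sigma_N>0$, and put

$$
h_n=\sigma_n^2-\sigma_{n+1}^2,\qquad p_n=\mu*\varphi_{\sigma_n^2},\qquad s_n=\nabla\log p_n,\qquad \mathcal I_n=\mathbb E_{p_n}\|s_n\|^2 .
$$

Each $p_n$ is smooth, positive and bounded, and has a bounded gradient.

**Definition 1 (Score model, risk, sampler).** A score model is a family of measurable maps $f_n:\mathbb R^d\to\mathbb R^d$ for $0\le n<N$. Its risk at level $n$, its multi-level risk and the discretization term are

$$
\mathcal E_n=\mathbb E_{p_n}\|f_n-s_n\|^2,\qquad
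\mathcal E_{\rm ml}=\sum_{n<N}h_n\mathcal E_n,\qquad
\varepsilon_{\rm disc}=\sum_{n<N}h_n(\mathcal I_{n+1}-\mathcal I_n).
$$

For a fixed center $z_c$ and independent standard normal vectors $\xi_n$, the sampler is

$$
\hat X_0\sim\mathcal N(z_c,\sigma_0^2\mathbf I),\qquad
\hat X_{n+1}=\hat X_n+h_nf_n(\hat X_n)+\sqrt{h_n}\,\xi_n .
$$

We write $q_n$ for the density of $\hat X_n$ and $Q$ for the law of $\mathrm{proj}_B(\hat X_N)$.

In SVDRL, $f_n$ is the network $s_\psi(\cdot,x,a,\sigma_n)$.

## 3 One Step of the Sampler

We compare each step of the sampler with the exact backward step. Let $Z\sim p_{n+1}$ and $Y=Z+\sqrt{h_n}\,\xi$ with an independent standard normal $\xi$, so that $Y\sim p_n$.

**The Two Kernels.** The density of $Z$ given $Y=y$ and the density of $\hat X_{n+1}$ given $\hat X_n=y$ are

$$
\rho_y(z)=\frac{p_{n+1}(z)\,\varphi_{h_n}(z-y)}{p_n(y)},\qquad
k_y(z)=\varphi_{h_n}\big(z-y-h_nf_n(y)\big).
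$$

The two Gaussian factors have the same variance, so their quadratic terms cancel and

$$
\nabla_z\log\frac{\rho_y(z)}{k_y(z)}=s_{n+1}(z)-f_n(y).\tag{2}
$$

**From the Gradient to the Divergence.** A classical inequality converts (2) into a bound on relative entropy.

**Lemma 1 (Gaussian log-Sobolev inequality; Gross, 1975).** *Let $\rho$ be a positive $C^1$ probability density with finite second moment, and let $k$ be the density of $\mathcal N(m,h\mathbf I)$. Then*

$$
\mathrm{KL}(\rho\,\|\,k)\le\frac h2\,\mathbb E_\rho\Big\|\nabla\log\frac\rho k\Big\|^2 .
$$

**Bias and Variance.** The next lemma splits the mean square of (2) into the squared bias $\mathcal E_n$ and the variance $\mathcal I_{n+1}-\mathcal I_n$. Part (i) is Tweedie's formula (Robbins, 1956), and part (ii) goes back to Stam (1959) and Blachman (1965).

**Lemma 2 (Scores are conditional means).**

*(i) Let $V\sim\mu$ and $W=V+\sigma_n\xi$ with an independent standard normal $\xi$. Then $s_n(W)=\mathbb E[V-W\mid W]/\sigma_n^2$, and $\mathcal I_n\le d/\sigma_n^2$.*

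*(ii) For the pair $(Z,Y)$ above, $s_n(Y)=\mathbb E[s_{n+1}(Z)\mid Y]$.*

## 4 Convergence Analysis

Appendix A proves both lemmas and the two theorems below.

### 4.1 The Law of the Sampler

**Theorem 1 (Sampler bound).** *Let $m_2=\int\|v-z_c\|^2\mu(dv)$ be finite. Then $\varepsilon_{\rm disc}\ge0$, and every score model satisfies*

$$
\mathrm{KL}(p_N\,\|\,q_N)\le\frac{m_2}{2\sigma_0^2}+\frac12\,\mathcal E_{\rm ml}+\frac12\,\varepsilon_{\rm disc}.\tag{3}
$$

*If $\sigma_{n+1}=\kappa\sigma_n$ for all $n$, with $\kappa\in(0,1)$, then*

$$
\varepsilon_{\rm disc}\le d\,\kappa^{-2}(1-\kappa^2)\big(1+2\log(\sigma_0/\sigma_N)\big).\tag{4}
$$

*For any grid, define $\varepsilon_{\rm TV}\ge0$ by setting $2\varepsilon_{\rm TV}^2$ equal to the right side of (3). Then $\mathrm{TV}(q_N,p_N)\le\varepsilon_{\rm TV}$, and if $\mu$ is supported in $B$,*

$$
w_1(Q,\mu)\le D\,\varepsilon_{\rm TV}+\sigma_N\sqrt d .\tag{5}
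$$

This contains Theorem 3 of Haußmann and Kandemir (2026). That theorem assumes that $\mu$ is supported in $B$ and that each $f_n$ is bounded, and it has coefficient $1$ on $\mathcal E_{\rm ml}$ and $\varepsilon_{\rm disc}$. Theorem 1 also covers networks of linear growth, so their clipping argument and its additional error term are not needed.

### 4.2 Policy Evaluation

**Theorem 2 (Policy-evaluation bound).** *Under Assumption 1, let $\nu_0,\dots,\nu_{K-1}$ be return distribution functions supported in $B$. For each $k<K$ and each $(x,a)$, take any score model for the target $\mathcal T^\pi\nu_k(x,a)$. Let $Q_{k+1}(x,a)$ be its projected sampler law and $\varepsilon_{{\rm TV},k}(x,a)$ its bound from Theorem 1, and put*

$$
\varepsilon_{\rm gen}=D\sup_{k,x,a}\varepsilon_{{\rm TV},k}(x,a)+\sigma_N\sqrt d .
$$

*(i) Bootstrapping from the sampler. If $\nu_k=Q_k$ for all $k$, where $Q_0$ is arbitrary with support in $B$, then*

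$$
\bar w_1(Q_K,\eta^\pi)\le\gamma^K\bar w_1(Q_0,\eta^\pi)+\frac{\varepsilon_{\rm gen}}{1-\gamma}.
$$

*(ii) Bootstrapping from particles. Let $\hat\eta_0,\dots,\hat\eta_K$ be the laws of the Stein particles, or any other return distribution functions supported in $B$. If $\nu_k=\hat\eta_k$ and $\varepsilon_{\rm St}=\max_{k<K}\bar w_1(\hat\eta_{k+1},Q_{k+1})$, then*

$$
\begin{aligned}
\bar w_1(\hat\eta_K,\eta^\pi)&\le\gamma^K\bar w_1(\hat\eta_0,\eta^\pi)+\frac{\varepsilon_{\rm gen}+\varepsilon_{\rm St}}{1-\gamma},\\
\bar w_1(Q_K,\eta^\pi)&\le\varepsilon_{\rm gen}+\gamma\,\bar w_1(\hat\eta_{K-1},\eta^\pi).
\end{aligned}
$$

Our $\varepsilon_{\rm gen}$ is at most that of Haußmann and Kandemir (2026), so this contains their Theorem 4.

## 5 Related Work

**Path-Space Proofs.** Haußmann and Kandemir (2026) combine time reversal (Anderson, 1982; Haussmann and Pardoux, 1986) with the Girsanov argument of Chen et al. (2023). They control the discretization error by a reverse martingale, a heat-flow form of the argument of Benton et al. (2024). Our proof of (3) replaces all three. The deductions of (4), (5) and Theorem 2 are routine and follow theirs, with the Bellman contraction of Bellemare et al. (2017) and Zhang et al. (2021).

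**Discrete-Time Proofs.** Reeves and Pfister (2025) evaluate the divergence of each step exactly and bound the result by the I-MMSE identity (Guo et al., 2005) and the monotonicity of the denoising error. Wainwright (2026) gives a short elementary bound in terms of an integral of the derivative of that error. Both treat a sampler with a smaller noise variance, which our argument also covers (Remark 1).

The closest statement is Lemma 42 of arXiv:2612.27425. It concerns the present sampler on a uniform grid and already has the factor $\frac12$. Its proof also begins by comparing $\rho_y$ with $k_y$. We claim neither that reduction nor the constant.

For the present sampler, exact evaluation gives

$$
\mathbb E\,\mathrm{KL}(\rho_Y\,\|\,k_Y)=H(p_n)-H(p_{n+1})+\tfrac{h_n}2(\mathcal E_n-\mathcal I_n),
$$

where $H$ is differential entropy. To finish from there, one shows that $H$ is finite and differentiable along the heat flow, identifies its derivative by de Bruijn's identity, and bounds the Fisher information at every intermediate level. The initialization needs a separate argument. Equation (2) and Lemma 1 replace the exact evaluation and these further steps (Table 1).

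**Table 1.** *Ingredients of the proofs.* The first two columns refer to Haußmann and Kandemir (2026) and to Reeves and Pfister (2025).

| | Path space | Exact evaluation | This paper |
|---|---|---|---|
| Stochastic calculus | yes | no | no |
| Entropy or mutual-information identities | no | yes | no |
| Integration over noise levels | yes | yes | no |
| Monotonicity between grid levels | yes | yes | no |
| Main tool | time reversal and Girsanov, quoted | I-MMSE, quoted | Lemma 1, proved |

**Functional Inequalities.** Earlier analyses use a log-Sobolev inequality of the target (Yang and Wibisono, 2022), or the Gaussian one for the initialization (Conforti et al., 2023). Chen et al. (2026) treat the backward kernel as a tilted Gaussian in order to sample it by rejection. Our proof of Lemma 1 is the transport argument of Cordero-Erausquin (2002), run with the explicit map of Rosenblatt (1952) and Knothe (1957), so that it needs no theory of optimal transport.

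## 6 Limitations and Conclusion

Both lemmas are classical, and our contribution is their application through (2). The saving over exact evaluation is smaller than the saving over the path-space proof, and it comes at the price of giving only an upper bound for each step. We could consult only the statement and the opening of the proof of Lemma 42 of arXiv:2612.27425, so Table 1 does not describe the rest of that proof. We do not treat the results of Haußmann and Kandemir on score-space temporal differences and particle resolution, which the two theorems do not use.

The initialization, score and discretization errors all come from one inequality, applied to the $N+1$ Gaussian draws that the sampler makes.

# Supplementary Material

## A Proofs

### A.1 Standard Tools

We use three textbook facts (Polyanskiy and Wu, 2025; Villani, 2009).

**Chain Rule.** Let the joint densities $p(y)\rho_y(z)$ and $q(y)k_y(z)$ have $z$-marginals $p'$ and $q'$. The chain rule for relative entropy, applied in both orders, gives

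$$
\mathrm{KL}(p'\,\|\,q')\le\mathrm{KL}(p\,\|\,q)+\mathbb E_{Y\sim p}\,\mathrm{KL}(\rho_Y\,\|\,k_Y).\tag{6}
$$

**Pinsker's Inequality.** With $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$, we have $2\,\mathrm{TV}(P,P')^2\le\mathrm{KL}(P\,\|\,P')$.

**Duality.** For laws with finite first moments, $w_1(P,P')$ is the supremum of $\int g\,d(P-P')$ over all $1$-Lipschitz $g$.

### A.2 The Two Lemmas

**Proof of Lemma 1.** By the substitution $z\mapsto m+\sqrt h\,z$ we may take $k=\varphi_1$. Put $b(z)=\nabla\log(\rho/k)(z)=\nabla\log\rho(z)+z$. We may assume $b\in L^2(\rho)$.

Let $F_i(z)$ be the conditional distribution function under $\rho$ of the $i$-th coordinate given $z_1,\dots,z_{i-1}$, evaluated at $z_i$. With $\Phi$ the standard normal distribution function, define $u_i$ by

$$
\Phi\big(z_i+u_i(z)\big)=F_i(z).
$$

Under $\rho$ each $z_i+u_i$ is standard normal, so $u\in L^2(\rho)$. Since $0<F_i<1$, the function $u_i$ is locally absolutely continuous in $z_i$. Differentiating in $z_i$ gives the $i$-th conditional density on the right. The product over $i$ is therefore

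$$
k(z+u)\prod_i(1+\partial_iu_i)=\rho(z)
$$

almost everywhere, with all factors positive. Hence

$$
\begin{aligned}
\log\frac\rho k
&\le\operatorname{div}u-z\cdot u-\tfrac12\|u\|^2 &&(\log(1+a)\le a)\\
&=\frac{\operatorname{div}(\rho u)}\rho-b\cdot u-\tfrac12\|u\|^2 &&\text{(product rule)}\\
&\le\frac{\operatorname{div}(\rho u)}\rho+\tfrac12\|b\|^2 . &&(\|b+u\|^2\ge0)
\end{aligned}
$$

Integrating against $\rho$ proves the lemma, provided that $\int\partial_i(\rho u_i)=0$.

To check this, note that $\partial_i(\rho u_i)\ge\rho\,\big(u_i(b_i-z_i)-1\big)$. This lower bound is integrable, so we may integrate first along lines parallel to the $i$-th axis. On almost every such line $\rho u_i$ is integrable, and so it tends to zero along some sequence toward each end. The integral of its derivative over the line is therefore zero. ∎

**Proof of Lemma 2.** We have $p_n=\mu*\varphi_{\sigma_n^2}$ and, for $n<N$, also $p_n=p_{n+1}*\varphi_{h_n}$. Both $\varphi_{\sigma_n^2}$ and $p_{n+1}$ have bounded gradients, so we may differentiate these factors:

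$$
\nabla p_n(y)=\int\frac{v-y}{\sigma_n^2}\,\varphi_{\sigma_n^2}(y-v)\,\mu(dv),\qquad
\nabla p_n(y)=\int s_{n+1}(z)\,p_{n+1}(z)\,\varphi_{h_n}(y-z)\,dz .
$$

Dividing by $p_n(y)$ gives the two conditional means, by Bayes' rule. Jensen's inequality then gives $\mathcal I_n\le\mathbb E\|V-W\|^2/\sigma_n^4=d/\sigma_n^2$. ∎

### A.3 The Sampler

**Proof of Theorem 1.**

*One step.* Fix $n<N$ and take $(Z,Y)$ as in Section 3. By Lemma 2(ii), $s_{n+1}(Z)$ has conditional mean $s_n(Y)$ given $Y$. So, with values in $[0,\infty]$,

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\rho_Y\,\|\,k_Y)
&\le\tfrac{h_n}2\,\mathbb E\|s_{n+1}(Z)-f_n(Y)\|^2 &&\text{(Lemma 1 and (2))}\\
&=\tfrac{h_n}2\big(\mathcal E_n+\mathbb E\|s_{n+1}(Z)-s_n(Y)\|^2\big) &&\text{(bias and variance)}\\
&=\tfrac{h_n}2\big(\mathcal E_n+\mathcal I_{n+1}-\mathcal I_n\big). &&\text{(Pythagoras)}
\end{aligned}
$$

Lemma 1 applies because $\rho_y$ is smooth, positive and at most a constant times a Gaussian density. The increment $\mathcal I_{n+1}-\mathcal I_n$ is a mean square, so $\varepsilon_{\rm disc}\ge0$.

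*Initialization.* By Lemma 2(i) at $n=0$, we have $\nabla\log(p_0/q_0)(W)=\mathbb E[V-z_c\mid W]/\sigma_0^2$. Lemma 1 and Jensen's inequality give $\mathrm{KL}(p_0\,\|\,q_0)\le m_2/(2\sigma_0^2)$.

*Summation.* By (6), $\mathrm{KL}(p_{n+1}\,\|\,q_{n+1})$ is at most $\mathrm{KL}(p_n\,\|\,q_n)$ plus the one-step bound. Induction on $n$ proves (3).

*Geometric grid.* Put $a_n=\sigma_n^2\mathcal I_n$, which lies in $[0,d]$, and $c=1-\kappa^2$, so that $h_n=c\,\sigma_n^2$. Then

$$
\varepsilon_{\rm disc}=\frac c{\kappa^2}\sum_{n<N}\big(a_{n+1}-a_n+c\,a_n\big)\le\frac{c\,d}{\kappa^2}\,(1+Nc).
$$

Since $Nc\le2N\log(1/\kappa)=2\log(\sigma_0/\sigma_N)$, this is (4).

*Total variation and $w_1$.* The total variation bound is Pinsker's inequality. Now let $\mu$ be supported in $B$ and let $g$ be $1$-Lipschitz. The function $\tilde g=g\circ\mathrm{proj}_B$ is $1$-Lipschitz, equals $g$ on $B$, and takes its values in an interval of length $D$. Hence

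$$
\int g\,d(Q-\mu)=\int\tilde g\,(q_N-p_N)\,dz+\mathbb E\big[\tilde g(V+\sigma_N\xi)-\tilde g(V)\big]\le D\,\varepsilon_{\rm TV}+\sigma_N\sqrt d .
$$

Duality gives (5). ∎

**Remark 1 (The sampler of Reeves, Pfister and Wainwright).** Their step has the same mean as $k_y$ and the variance $h_n\sigma_{n+1}^2/\sigma_n^2$. Let $\theta_n(y)=y+\sigma_n^2s_n(y)$ be the posterior mean of $V$ at level $n$, let $M_n$ be its mean squared error, and put $\hat\theta_n(y)=y+\sigma_n^2f_n(y)$. For this kernel the gradient (2) becomes $(\theta_{n+1}(z)-\hat\theta_n(y))/\sigma_{n+1}^2$. The tower property gives $\mathbb E[\theta_{n+1}(Z)\mid Y]=\theta_n(Y)$, so the same three lines bound the step by

$$
\tfrac12\big(\sigma_{n+1}^{-2}-\sigma_n^{-2}\big)\big(\sigma_n^4\,\mathcal E_n+M_n-M_{n+1}\big).
$$

This is the per-step estimate in the proof of Theorem 1 of Reeves and Pfister (2025), obtained without the I-MMSE identity. Together with inequality (11b) of Wainwright (2026), it also gives his Theorem 1.

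### A.4 Policy Evaluation

**Proof of Theorem 2.** If $g$ is $1$-Lipschitz, then $z\mapsto g(r+\gamma z)$ is $\gamma$-Lipschitz for every $r$. So (1), duality and $\mathcal T^\pi\eta^\pi=\eta^\pi$ give $\bar w_1(\mathcal T^\pi\nu_k,\eta^\pi)\le\gamma\,\bar w_1(\nu_k,\eta^\pi)$. Every target $\mathcal T^\pi\nu_k(x,a)$ is supported in $B$, so (5) and the triangle inequality yield

$$
\bar w_1(Q_{k+1},\eta^\pi)\le\varepsilon_{\rm gen}+\gamma\,\bar w_1(\nu_k,\eta^\pi).\tag{7}
$$

*Part (i).* Put $\nu_k=Q_k$ in (7), iterate, and use $\sum_{j<K}\gamma^j\le1/(1-\gamma)$.

*Part (ii).* The bound on $Q_K$ is (7) at $k=K-1$. Adding the distance from $\hat\eta_{k+1}$ to $Q_{k+1}$ to (7) gives

$$
\bar w_1(\hat\eta_{k+1},\eta^\pi)\le\varepsilon_{\rm St}+\varepsilon_{\rm gen}+\gamma\,\bar w_1(\hat\eta_k,\eta^\pi),
$$

which iterates as in part (i). ∎
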